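# Two-sided Circulant and Skew-circulant Preconditioning of Skew-Hermitian Type Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a skew-Hermitian type Toeplitz matrix of order $n$, or a Kronecker sum of $d$ such matrices, with positive diagonal $a_0$ and generating function $f$ in the Wiener class. Chan and Jin wrote $A=\frac12(C+S)$, with $C$ circulant and $S$ skew-circulant, and used either matrix as a preconditioner. We ask what is gained by using both, and study $M=C^{-1/2}AS^{-1/2}$. We attach a Courant number $\alpha$ to $A$. For $n\ge\alpha$, we prove that the condition number of $M$ is at most the square root of the Muckenhoupt constant of $|f|$, up to factors logarithmic in $\alpha$. For large $n$, and up to such factors, no other circulant and skew-circulant pair does better, and a single preconditioner of either type gives at least the square of this value. Suppose that $d\ge2$, that the summands are generated by fixed $C^2$ functions with nondegenerate critical points, and that $a_0\to0$. Then the condition number for large $n$ is $\alpha^{1/4}$ up to logarithms, against lower bounds of order $\alpha^{1/2}$ for any two circulants and $\alpha^{3/4}$ for any one. For $d=1$, we double the exponent in the superlinear convergence bound of Chan and Jin under their smoothness assumption.

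**Abbreviated Title.** Two-sided Circulant Preconditioning

**Key words.** Toeplitz matrix, circulant matrix, skew-circulant matrix, conjugate gradient method, Muckenhoupt weight

## §1 Introduction.

For $g(\theta)=\sum_k\hat g(k)e^{ik\theta}$, let $T_n[g]=(\hat g(j-k))_{j,k=0}^{n-1}$. Let $g_1,\dots,g_d$ be real-valued functions of mean zero in the Wiener class, let $a_0>0$, and put $N=n^d$. We consider systems $A_Nz=b$ with

$$A_N=a_0I+i\sum_{\nu=1}^d I\otimes\cdots\otimes T_n[g_\nu]\otimes\cdots\otimes I,\tag{1}$$

where $T_n[g_\nu]$ occupies the $\nu$-th place. The generating function is $f(\theta)=a_0+i\sum_\nu g_\nu(\theta_\nu)$. Implicit centered schemes for hyperbolic equations in $d$ dimensions lead to such matrices, and a long time step makes $a_0$ small.

Circulant preconditioning was first analyzed for positive definite systems by Chan and Strang [5]. For (1), Chan and Jin [3] used a splitting $A_N=\frac12(C_N+S_N)$ into a circulant and a skew-circulant matrix. For $d=1$, they proved that the conjugate gradient method converges superlinearly on the normal equations of $C_N^{-1}A_N$ and of $S_N^{-1}A_N$. They treated $d=2$ experimentally. Throughout their paper the two preconditioners are alternatives, with almost identical performance.

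We ask whether the two together can do something that neither can do alone. Put

$$M_N=C_N^{-1/2}A_NS_N^{-1/2}=\tfrac12\big(C_N^{1/2}S_N^{-1/2}+C_N^{-1/2}S_N^{1/2}\big),\tag{2}$$

with principal square roots. One solves the normal equations of $M_N\tilde z=C_N^{-1/2}b$ and sets $z=S_N^{-1/2}\tilde z$. In the Fourier bases, a product with $M_N$ takes four Fast Fourier Transforms. So does a product with $C_N^{-1}A_N=\frac12(I+C_N^{-1}S_N)$.

We measure the difficulty of (1) by the least number $\alpha\ge1$ such that

$$\sum_{\nu=1}^d\sum_k\min(1,|k|/\alpha)\,|\hat g_\nu(k)|\le a_0 .\tag{3}$$

It is finite in the Wiener class. For the stencil of the two-dimensional problem in [3] it is the Courant number, when that is at least one.

Suppose that $d\ge2$ and that the $g_\nu$ are fixed $C^2$ functions with nondegenerate critical points. As $a_0\to0$, with $n$ sufficiently large for each $a_0$, our results give the following orders for the spectral condition number $\kappa$.

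| Preconditioning | Order of $\kappa$ |
|---|---|
| none | $\alpha$ |
| any one circulant or skew-circulant | at least $\alpha^{3/4}$ |
| any two of the same type, one on each side | at least $\alpha^{1/2}$ |
| any two of opposite types, one on each side | at least $\alpha^{1/4}$ |
| the choice (2) | at most $\alpha^{1/4}(1+\log\alpha)^{4d}$ |

For $d\ge2$, circulants do not in general give a proper cluster, see Serra Capizzano and Tyrtyshnikov [16]. The closest positive results known to us are those of Chan and Chan [2] for elliptic equations and Jin and Chan [11] for second-order hyperbolic equations. Both reduce the order of the condition number of a positive definite system to its square root. Here we obtain a fourth root for a non-Hermitian system. The semicirculant and semi-Toeplitz preconditioners analyzed in [14, 8] require band solves in one direction and lie outside the classes in the table.

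Circulants and skew-circulants have been combined before, additively by Chan and Ng [4] and in a shifted alternating iteration by Ng [13]. The Cauchy-like form (5) below is familiar from direct solvers [6]. To our knowledge, neither the scaling (2) nor its optimality has been studied.

We bound the singular values of $M_N$ in §2 and prove the lower bounds in §3. The superlinear rate is derived in §4, and §5 returns to the model problems of [3].

## §2 Spectrum of the Two-sided Preconditioned System.

Let $B_n[g]$ have zero diagonal, entries $\hat g(j-k-n)$ for $j>k$, and entries $\hat g(j-k+n)$ for $j<k$. The splitting of [3] is given by

$$C_n[g]=T_n[g]+B_n[g],\qquad S_n[g]=T_n[g]-B_n[g].$$

Replacing $T_n$ in (1) by $C_n$ or $S_n$ defines $C_N$ or $S_N$.

Put $u(\theta)=n^{-1/2}(e^{-ij\theta})_{j=0}^{n-1}$, and for $x\in\mathbb R^d$ put $u(x)=u(x_1)\otimes\cdots\otimes u(x_d)$. Let $X$ be the grid $(2\pi/n)\mathbb Z^d$ modulo $2\pi$. Write $x'=x+(\pi/n,\dots,\pi/n)$ and $Y=\{x':x\in X\}$. We call a matrix *circulant* if it is diagonal in the orthonormal basis $\{u(x)\}_{x\in X}$, and *skew-circulant* if it is diagonal in $\{u(y)\}_{y\in Y}$.

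Let $f_n$ be obtained from $f$ by keeping the terms with $|k|<n$ in each $g_\nu$. For $x\in X$ and $y\in Y$,

$$C_Nu(x)=f_n(x)u(x),\qquad S_Nu(y)=f_n(y)u(y).\tag{4}$$

Summing a geometric series, we get

$$u(x)^*A_Nu(y)=\frac{f_n(x)+f_n(y)}2\,U(x,y),\qquad U(x,y):=u(x)^*u(y)=\prod_{\nu=1}^d\frac{i\,e^{-i(x_\nu-y_\nu)/2}}{n\sin\frac{x_\nu-y_\nu}2}.\tag{5}$$

The matrices $A_N$, $C_N$, $S_N$ are normal, and their eigenvalues have real part $a_0$.

We write $|Z|=(Z^*Z)^{1/2}$ and $L=1+\log\alpha$. For a positive continuous function $w$ on the torus, the Muckenhoupt constant is

$$[w]=\sup_R\,\langle w\rangle_R\,\langle w^{-1}\rangle_R ,$$

where $R$ runs over all *boxes*, that is, products of arcs, and $\langle\cdot\rangle_R$ is the mean over $R$. Unless stated otherwise, $c$ denotes a positive constant depending only on $d$, which may change from line to line.

We establish two claims for $n\ge\alpha$:

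I. $\|M_N^{-1}\|_2$ is bounded by a power of $L$, whatever the shape of $f$;

II. $\|M_N\|_2$ is bounded by $[|f|]^{1/2}$ times a power of $L$.

If $C_N$ and $S_N$ were positive definite, the arithmetic-geometric mean inequality would give $\|M_N^{-1}\|_2\le1$. In our case $f_n(x)$ and $f_n(y)$ can almost cancel, and claim I needs three lemmas. The first adapts an argument of Helson and Szegő [7] to the borderline case in which the symbol nearly fills a half-plane. In these lemmas $g$ may have any mean, and $\int$ without limits denotes the mean over the circle.

**Lemma 1.** *Let $g$ be a real trigonometric polynomial, let $\delta>0$, and suppose that $\gamma:=\sum|k||\hat g(k)|\le\alpha\delta$. Put $h=\delta+ig$ and $\|z\|_\pm^2=\int|h|^{\pm1}|z|^2$. Let $J$ be a half-line of integers. If $z,b\in L^2$, $\hat z=0$ off $J$, and $\widehat{hz}=\hat b$ on $J$, then $\|z\|_+\le15L\|b\|_-$.*

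**Proof.** After a shift and possibly a reflection of the indices, we may take $J=\{k\ge0\}$. The function $v=\arg h$ satisfies $|v|<\pi/2$ and $|v'|\le\alpha$. Its conjugate function therefore satisfies

$$|\tilde v(\theta)|=\frac1{2\pi}\Big|\int_0^\pi\big(v(\theta-t)-v(\theta+t)\big)\cot\frac t2\,dt\Big|\le\frac1\pi\int_0^\pi\frac{\min(2\alpha t,\pi)}t\,dt=1+\log2\alpha\le2L.$$

Put $\eta=1/(2L)$ and $\mu=\exp(i\eta(v+i\tilde v))$. Then $\mu$ has no Fourier coefficients of negative index, $e^{-1}\le|\mu|\le e$, and

$$\operatorname{Re}(h\bar\mu)=|h||\mu|\cos((1-\eta)v)\ge\eta|h|/e .$$

The coefficients of $\mu z$ vanish off $J$, so $\mu z$ is orthogonal to $hz-b$. Hence

$$\frac\eta e\|z\|_+^2\le\operatorname{Re}\int hz\,\overline{\mu z}=\operatorname{Re}\int b\,\overline{\mu z}\le e\|b\|_-\|z\|_+ .$$

The result follows because $2e^2<15$. ∎

**Lemma 2.** *Let $h$ be as in Lemma 1, and suppose that $n\delta\ge60L\gamma$. Then*

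$$\big\|T_n[|h|]^{1/2}\,T_n[h]^{-1}\,T_n[|h|]^{1/2}\big\|_2\le85L .$$

**Proof.** We identify a vector $y\in\mathbb C^n$ with the polynomial $\sum_{j=0}^{n-1}y_je^{ij\theta}$. Put $z=T_n[h]^{-1}T_n[|h|]y$ and $b=|h|y$. Then $\widehat{hz}(k)=\hat b(k)$ for $0\le k<n$, and $\|b\|_-=\|y\|_+$. We must show that $\|z\|_+\le85L\|b\|_-$.

Let $\Phi$ multiply the $k$-th Fourier coefficient by $\phi_k=\min(1,\max(0,1-k/n))$, and let $D=h\Phi-\Phi h$. Since $|\phi_j-\phi_k|\le|j-k|/n$, the norm of $D$ on $L^2$ is at most $\gamma/n\le\delta/(60L)$. As $|h|\ge\delta$, we obtain

$$\|Dz\|_-\le\frac{\|z\|_+}{60L},\qquad\|h^{-1}\Phi h\|=\|\Phi-h^{-1}D\|\le2 .$$

The squared norm of $|h|^{-1/2}\Phi|h|^{1/2}$ is the spectral radius of $\Phi|h|^{-1}\Phi|h|$, which is at most $2$. Thus $\|\Phi b\|_-\le\sqrt2\|b\|_-$. The same estimates hold for $I-\Phi$.

The coefficients of $h\Phi z$ and of $\Phi b+Dz$ agree for all $k\ge0$. Those of $h(I-\Phi)z$ and of $(I-\Phi)b-Dz$ agree for all $k<n$. Applying Lemma 1 on these two half-lines and adding, we get

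$$\|z\|_+\le30\sqrt2\,L\|b\|_-+\tfrac12\|z\|_+ .$$

The result follows because $60\sqrt2<85$. ∎

Pestana [15] studied $T_n[|h|]$ as a preconditioner and noted that the preconditioned matrix may have eigenvalues near zero. Lemma 2 limits how near they can be for the symbols considered here.

**Lemma 3.** *Let $n\ge\alpha$, and let $h=a_0+ig$, where $g$ is a real trigonometric polynomial of degree less than $n$ with $\sum|k||\hat g(k)|\le\alpha a_0$. Then*

$$|C_n[h]|\le cL^3\,|T_n[h]|,\qquad|S_n[h]|\le cL^3\,|T_n[h]| .$$

**Proof.** Put $G=T_n[g]$, $W=T_n[|h|]$ and $\delta_*=60La_0$. For $\delta\ge\delta_*$, Lemma 2 applies to $\delta+ig$, and $W\le T_n[|\delta+ig|]$. Taking Hermitian parts gives

$$W^{1/2}\,\delta(\delta^2+G^2)^{-1}\,W^{1/2}\le85L\cdot I .\tag{6}$$

For an eigenvalue $t$ of $G$, let $s(t)=(\delta_*^2+t^2)^{1/2}$, and let $\rho$ be the least of these numbers. The eigenvalues lie in an interval of length $2\alpha a_0$, so $\rho\le s(t)\le2\alpha\rho$. Consider the numbers $\delta_j=2^j\rho$ with $0\le j\le\log_22\alpha$. There are at most $2L$ of them. For each $t$, one of them lies in $(s(t)/2,s(t)]$, and for that one

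$$\frac{\delta_j}{\delta_j^2+t^2}\ge\frac1{4s(t)}\ge\frac1{240L\,(a_0^2+t^2)^{1/2}} .$$

Hence $|T_n[h]|^{-1}\le240L\sum_j\delta_j(\delta_j^2+G^2)^{-1}$. By (6), $W^{1/2}|T_n[h]|^{-1}W^{1/2}\le cL^3I$, that is,

$$W\le cL^3\,|T_n[h]| .\tag{7}$$

Now let $z\in\mathbb C^n$ and $p=h|z|^2$, a trigonometric polynomial of degree less than $2n$. By (4), $z^*|C_n[h]|z$ is the mean of $|p|$ over $n$ equally spaced points. We compare each value with the mean of $|p|$ over the surrounding arc of length $2\pi/n$, and use Bernstein's inequality in $L^1$:

$$z^*|C_n[h]|z\le\int|p|+\frac{2\pi}n\int|p'|\le(1+4\pi)\int|p|=(1+4\pi)\,z^*Wz .$$

The same holds for $S_n[h]$. Together with (7), this proves the lemma. ∎

We can now prove claim I.

**Theorem 1.** *Let $A_N$ be given by (1), and let $n\ge\alpha$. Then*

$$|C_N|\le cL^{3d}|A_N|,\qquad|S_N|\le cL^{3d}|A_N|,\qquad\|M_N^{-1}\|_2\le cL^{3d}.$$

**Proof.** Let $p_\nu$ consist of the terms of $g_\nu$ with $|k|<\alpha$, and let $A'$, $C'$ be the matrices built from the $p_\nu$. By (3), each $p_\nu$ satisfies the hypotheses of Lemma 3, and both $\|A_N-A'\|_2$ and $\|C_N-C'\|_2$ are at most $a_0$. All four matrices have singular values at least $a_0$. Thus $\|C_Nz\|_2\le2\|C'z\|_2$ and $\|A'z\|_2\le2\|A_Nz\|_2$ for every $z$. Since the square root is operator monotone,

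$$|C_N|\le2|C'|,\qquad|A'|\le2|A_N| .$$

Let $Z_\nu$ be obtained from $A'$ by replacing its first $\nu$ Toeplitz summands by circulants, so that $Z_0=A'$ and $Z_d=C'$. The matrices $Z_{\nu-1}$ and $Z_\nu$ have the same Hermitian summands in all directions other than $\nu$. Diagonalizing those summands turns them simultaneously into direct sums of blocks

$$T_n[a_0+i(p_\nu+t)]\quad\text{and}\quad C_n[a_0+i(p_\nu+t)],$$

with $t$ real. Lemma 3 places no restriction on the constant term, so $|Z_\nu|\le cL^3|Z_{\nu-1}|$. This proves the first inequality, and the second is proved in the same way.

Finally, normality gives

$$\|S_N^{1/2}A_N^{-1}C_N^{1/2}\|_2\le\big\||S_N|^{1/2}|A_N|^{-1/2}\big\|_2\,\big\||A_N|^{-1/2}|C_N|^{1/2}\big\|_2\le cL^{3d}.\qquad∎$$

The matrix $U$ in (5) is a tensor product of discrete Hilbert transforms. Claim II is therefore a weighted inequality of the kind proved by Hunt, Muckenhoupt and Wheeden [9]. We need the exponent $\frac12$ on $[|f|]$, and we obtain it at the cost of logarithms.

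**Theorem 2.** *Let $A_N$ be given by (1), and let $n\ge\alpha$. Then $C_N^{1/2}S_N^{-1/2}$, $C_N^{-1/2}S_N^{1/2}$ and $M_N$ all have norm at most $cL^d[|f|]^{1/2}$.*

**Proof.** Let $m=\lceil\alpha\rceil\le n$. Cut the circle into $m$ equal half-open arcs, and so the torus into $m^d$ cells. By (3), $f$ varies by at most $2\pi a_0$ on a cell, and $|f-f_n|\le a_0$. Also $|f|,|f_n|\ge a_0$. Hence on each cell $J$, both $|f|$ and $|f_n|$ are within absolute constant factors of a single number $w_J$.

Each arc contains at most $2n/m$ points of either one-dimensional grid. Consider the block of the one-dimensional matrix $U$ that joins two arcs whose indices are at cyclic distance $t$. Its norm is at most $1$, since $U$ is unitary. For $t\ge2$, (5) bounds its Frobenius norm by $1/(t-1)$. In all cases its norm is at most $3/(1+t)$.

Replacing each block of $C_N^{1/2}S_N^{-1/2}$ by its norm, we find that

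$$\|C_N^{1/2}S_N^{-1/2}\|_2\le c\|\Gamma\|_2,\qquad\Gamma_{JK}=w_J^{1/2}w_K^{-1/2}\prod_\nu(1+t_\nu)^{-1},$$

where $t_\nu$ is the cyclic distance between the cells $J$ and $K$ in direction $\nu$.

For $0\le t\le m/2$ we have $(1+t)^{-1}\le2\sum2^{-r}$, summed over the integers $r\ge0$ with $t<2^r\le m$. So $\Gamma$ is dominated entrywise by $2^d$ times a sum of at most $(2L)^d$ matrices $\Gamma^r$, $r=(r_1,\dots,r_d)$, defined as follows. Put $V=2^{r_1+\cdots+r_d}$, and write $J\sim K$ if $t_\nu<2^{r_\nu}$ for all $\nu$. Then $\Gamma^r_{JK}=V^{-1}w_J^{1/2}w_K^{-1/2}$ if $J\sim K$, and $\Gamma^r_{JK}=0$ otherwise. By the Cauchy–Schwarz inequality,

$$\|\Gamma^rz\|_2^2\le\sum_K|z_K|^2\;V^{-2}\sum_{J\sim K}w_J\sum_{K'\sim J}w_{K'}^{-1}.$$

For fixed $K$, all the cells $J$ and $K'$ that occur lie in one box of at most $4^dV$ cells. Therefore $\|\Gamma^r\|_2^2\le c[|f|]$, which proves the first bound. The second follows on replacing $w_J$ by $w_J^{-1}$, and the third follows from (2). ∎

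**Corollary 1.** *For $n\ge\alpha$,*

$$\kappa(M_N)\le cL^{4d}\,[|f|]^{1/2}.$$

*Hence, for $0<\varepsilon<1$, the conjugate gradient method for $M_N^*M_N$ reduces the energy norm of the error by a factor $\varepsilon$ within $cL^{4d}[|f|]^{1/2}\log(2/\varepsilon)$ steps.*

## §3 Optimality.

The competing preconditioners in this section are arbitrary. They may depend on $n$ and need not come from a generating function.

**Theorem 3.** *Let $A_N$ be given by (1). There is an $n_0$, depending only on $f$, with the following property. If $n\ge n_0$, and $P$ and $Q$ are invertible, one circulant and the other skew-circulant, then*

$$\kappa(P^{-1}A_NQ^{-1})\ge c\,[|f|]^{1/2},\qquad\kappa(P^{-1}A_N)\ge c\,[|f|^2]^{1/2}\ge c\,[|f|].$$

**Proof.** The two grids play symmetric roles, so let $P$ be circulant. Write $P^{-1}u(x)=p(x)u(x)$, $Q^{-1}u(x')=q(x)u(x')$ for $x\in X$, and $Z=P^{-1}A_NQ^{-1}$.

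We first bound $pq$ from below. Treating one diagonal of $T_n[g_\nu]$ at a time, we find for every $x$ that

$$\|(A_N-f(x))u(x)\|_2\le\sum_{\nu,k}|\hat g_\nu(k)|\min(1,|k|/n)^{1/2}.$$

The right side tends to zero. Hence, uniformly in $x$,

$$A_N^{-1}u(x)=u(x)/f(x)+o(1).\tag{8}$$

Now $u(x')^*Z^{-1}u(x)=u(x')^*A_N^{-1}u(x)/(p(x)q(x))$, and $|U(x,x')|\ge(2/\pi)^d$. So for large $n$,

$$|p(x)q(x)|\ge\frac c{\|Z^{-1}\|_2\,|f(x)|},\qquad x\in X.\tag{9}$$

Next we choose two sets, on which $|f|$ is small and large respectively. Let $w=|f|$ for the first assertion and $w=|f|^2$ for the second. Since $\kappa\ge1$, we may assume that $[w]>256$. Take a box $R$ with $\langle w\rangle_R\langle w^{-1}\rangle_R\ge[w]/2$, and regard it as a product of open real intervals. The set

$$E=\{x\in R:\ w(x)<\langle w\rangle_R/32\}$$

carries at least half of $\int_Rw^{-1}$, and the set

$$F=\{x\in R:\ w(x)>\langle w\rangle_R/2\}$$

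carries at least half of $\int_Rw$.

We separate these sets by medians, a device familiar from lower bounds for commutators [12]. For $\nu=1,\dots,d$ in turn, choose a hyperplane $x_\nu=\text{const}$ that halves $\int_Ew^{-1}$. Keep the part of $F$ on a side that carries at least half of $\int_Fw$, and keep the part of $E$ on the other side. The resulting open sets satisfy

$$\int_Ew^{-1}\int_Fw\ge c\,|R|^2\,[w].\tag{10}$$

Moreover, for $x\in E$ and $y\in F$ we have $|f(x)|<|f(y)|/4$, and each $x_\nu-y_\nu$ has a fixed sign.

Let $E_n$ be the set of grid points $x$ with $x,x'\in E$, and define $F_n$ likewise. We use the following observation, which is proved by testing with the vectors $\xi$ and $\bar\eta$:

$$\text{if }\operatorname{Re}\zeta_{jk}\ge\epsilon>0\text{ for all }j,k,\quad\text{then}\quad\|(\xi_j\zeta_{jk}\eta_k)\|_2\ge\epsilon\|\xi\|_2\|\eta\|_2.\tag{11}$$

For $x\in E_n$, $y\in F_n$ and large $n$, the quotient $(f_n(x)+f_n(y'))/f(y)$ has real part at least $\frac12$. By (5) and the fixed signs, $U(x,y')$ equals $|U(x,y')|$ up to unimodular row and column factors, and $|U(x,y')|\ge2^d/(N|R|)$. Applying (11) to the entries $u(x)^*Zu(y')$ gives

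$$\|Z\|_2^2\ge\frac c{N^2|R|^2}\sum_{E_n}|p|^2\sum_{F_n}|qf|^2.\tag{12}$$

The entries $u(y)^*Zu(x')$ give the same inequality with $p$ and $q$ exchanged. Take the geometric mean of the two, and apply the Cauchy–Schwarz inequality and then (9). We obtain

$$\kappa(Z)^2\ge\frac c{N^2|R|^2}\sum_{E_n}w^{-1}\sum_{F_n}w\tag{13}$$

with $w=|f|$. If $Q=I$, then (9) and (12) give (13) directly with $w=|f|^2$.

Since $E$ is open, $\liminf(2\pi)^dN^{-1}\sum_{E_n}w^{-1}\ge\int_Ew^{-1}$, and similarly for $F$. By (10), $\kappa(Z)^2\ge c[w]$ for large $n$. None of the conditions on $n$ involves $P$ or $Q$. Finally, $[|f|^2]\ge[|f|]^2$ by the Cauchy–Schwarz inequality. ∎

Taking adjoints gives the same bound for a single preconditioner on the right. We now evaluate the constants for smooth functions, and show that both types of matrix are needed.

**Theorem 4.** *Let $d\ge2$. Let $g_1,\dots,g_d$ be fixed real $C^2$ functions of mean zero with $g_\nu''\ne0$ wherever $g_\nu'=0$, and let $0<a_0\le1$. Then, with constants depending only on the $g_\nu$,*

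$$\kappa(M_N)\le cL^{4d}\alpha^{1/4}\qquad\text{for }n\ge\alpha .$$

*Moreover, there is an $n_0$ depending only on $f$ such that, for $n\ge n_0$ and all invertible circulant or skew-circulant $P$ and $Q$,*

*(a) $\kappa(P^{-1}A_NQ^{-1})\ge c\,\alpha^{1/4}$ if $P$ and $Q$ are of opposite types;*

*(b) $\kappa(P^{-1}A_NQ^{-1})\ge c\,\alpha^{1/2}$ if they are of the same type;*

*(c) $\kappa(P^{-1}A_N)\ge c\,\alpha^{3/4}$.*

**Proof.** The sum $\gamma=\sum_{\nu,k}|k||\hat g_\nu(k)|$ is finite and positive, so (3) shows that $\alpha$ is comparable to $1/a_0$.

Let $R$ be a box whose longest side has length $l$ and direction $\nu$. Then $\langle|f|\rangle_R\le\min_R|f|+\gamma l$. Integrating first in direction $\nu$, we get

$$\langle|f|\rangle_R\langle|f|^{-1}\rangle_R\le1+\gamma\sup_{t\in\mathbb R}\int_0^{2\pi}\frac{d\theta}{\max(a_0,|g_\nu(\theta)-t|)}.\tag{14}$$

The integral equals $\int_{a_0}^\infty\lambda^{-2}\operatorname{meas}\{|g_\nu-t|\le\lambda\}\,d\lambda$. Finitely many arcs cover the circle, on each of which $|g_\nu'|$ or $|g_\nu''|$ is bounded below. The measure is therefore at most $c\sqrt\lambda$, uniformly in $t$. Thus $[|f|]\le ca_0^{-1/2}$, and Corollary 1 gives the upper bound.

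For the lower bounds, let $t=\min(\max g_1,-\min g_2)$. Choose $\xi$ with $g_1(\xi_1)=t$, $g_2(\xi_2)=-t$ and $g_\nu(\xi_\nu)=0$ for $\nu>2$. Then $f(\xi)=a_0$. After exchanging the first two directions if necessary, $\xi_1$ is a global extremum of $g_1$. Hence

$$|f(\theta,\xi_2,\dots,\xi_d)|\le a_0+c(\theta-\xi_1)^2.\tag{15}$$

Let $R$ shrink to the full circle through $\xi$ in the first direction. For $s=1,2$, the limit of $\langle|f|^s\rangle_R$ is at least $c$, and by (15) the limit of $\langle|f|^{-s}\rangle_R$ is at least $ca_0^{1/2-s}$. So $[|f|]\ge ca_0^{-1/2}$ and $[|f|^2]\ge ca_0^{-3/2}$. Theorem 3 now gives (a) and (c).

For (b), we may assume that $a_0$ is small, since $\kappa\ge1$. Let $\theta\ne\varphi$ belong to the same one-dimensional grid. Then

$$n\,u(\theta)^*T_n[g_1]u(\varphi)=\sum_{|k|<n}\hat g_1(k)e^{ik\theta}\sum_{j:\ 0\le j,\,j+k<n}e^{ij(\theta-\varphi)}.$$

The sum over all $0\le j<n$ vanishes. The inner sum omits $|k|$ indices, each congruent modulo $n$ to an integer of modulus at most $|k|$. It therefore differs from $-|k|$ by at most $|k|\min(2,|k||\theta-\varphi|)$. By dominated convergence, as $n\to\infty$ and $\theta,\varphi\to\xi_1$, the whole expression tends to $-\tau$, where

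$$\tau=\sum_k|k|\hat g_1(k)e^{ik\xi_1}=\frac1{8\pi}\int_0^{2\pi}\frac{2g_1(\xi_1)-g_1(\xi_1+t)-g_1(\xi_1-t)}{\sin^2(t/2)}\,dt .$$

Since $\xi_1$ is a global extremum of a nonconstant function, $\tau\neq0$.

Now work on the common grid of $P$ and $Q$. Let $p$ and $q$ denote the eigenvalues of $P^{-1}$ and $Q^{-1}$, and put $Z=P^{-1}A_NQ^{-1}$. Fix the last $d-1$ coordinates at grid values nearest to $\xi_2,\dots,\xi_d$. Let $E_n$ and $F_n$ consist of the grid points on this line whose first coordinate lies in $(\xi_1-\sqrt{a_0},\xi_1)$ and $(\xi_1,\xi_1+\sqrt{a_0})$ respectively. For large $n$, each set has at least $cn\sqrt{a_0}$ points. On both sets, (8) and (15) give

$$|pq|\ge\frac c{a_0\|Z^{-1}\|_2}.$$

Between the two sets only the first Toeplitz summand of (1) contributes. For small $a_0$ and large $n$, the corresponding entries of $A_N$ thus lie within $|\tau|/(2n)$ of $-i\tau/n$. Apply (11) to the blocks $E_n\times F_n$ and $F_n\times E_n$ of $Z$, multiply, and use the Cauchy–Schwarz inequality:

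$$\|Z\|_2^2\ge\frac c{n^2}\sum_{E_n}|pq|\sum_{F_n}|pq|\ge\frac c{a_0\|Z^{-1}\|_2^2}.$$

This is (b). ∎

The exponent in (b) is also sharp, since Theorems 1 and 2 give $\kappa(C_N^{-1/2}A_NC_N^{-1/2})\le cL^{5d}[|f|]$. The first line of the table in §1 follows from (8). In one dimension, using both matrices replaces a power of $\alpha$ by a power of its logarithm.

**Theorem 4′.** *Let $d=1$, let $g_1$ be a fixed real $C^2$ function of mean zero with only simple zeros, and let $0<a_0\le1$. Then $\kappa(M_n)\le cL^{9/2}$ for $n\ge\alpha$. For $n\ge n_0(f)$, every invertible circulant or skew-circulant $P$ has $\kappa(P^{-1}A_n)\ge c\,\alpha^{1/2}$. The constants depend only on $g_1$.*

**Proof.** Only $t=0$ is needed in (14), and $\operatorname{meas}\{|g_1|\le\lambda\}\le\min(c\lambda,2\pi)$. So $[|f|]\le cL$. If $\xi$ is a zero of $g_1$, then $|f(\theta)|\le a_0+c|\theta-\xi|$. Taking the whole circle for $R$ gives $[|f|^2]\ge c/a_0$. Now apply Corollary 1 and Theorem 3. ∎

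## §4 Superlinear Convergence Rate.

In this section $d=1$ and $f$ is fixed, and constants may depend on $f$ and $\ell$. By (5), the entries of $M_n$ are those of the unitary matrix $U$, multiplied by the ratio of the arithmetic to the geometric mean of $f_n(x)$ and $f_n(y)$. This ratio differs from one only to second order. Thus $M_n-I$ is essentially a second commutator, of the kind studied by Janson and Peetre [10].

**Theorem 5.** *Let $d=1$. The spectrum of $M_n^*M_n$ is clustered around one: for each $\varepsilon>0$, the number of eigenvalues outside $[1-\varepsilon,1+\varepsilon]$ is bounded in $n$. If moreover $\|f-f_k\|_\infty=O(k^{-\ell})$ for some real $\ell>0$, then for all $n$ and $q$,*

$$\|M_ne_q\|_2\le\frac{c^q}{(q!)^{2\ell}}\,\|M_ne_0\|_2 ,\tag{16}$$

*where $e_q$ is the error after $q$ conjugate gradient steps for $M_n^*M_n$.*

The smoothness assumption of [3, Theorem 3] implies $\|f-f_k\|_\infty=O(k^{-\ell})$. The bound proved there, rewritten for step $q$, has $(q!)^{\ell}$ in the denominator.

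**Proof.** For a continuous function $h$, let $\Delta_h$ be the map on matrices that multiplies $u(x)^*Zu(y)$ by $h(x)-h(y)$, for $x\in X$ and $y\in Y$. It is the difference of a left and a right multiplication. So it at most doubles the rank, and its norm is at most $2\|h\|_\infty$. With $r=\sqrt{f_n}$,

$$M_n-I=\tfrac12\,C_n^{-1/2}(\Delta_r^2I)\,S_n^{-1/2}.$$

Let $p$ be a trigonometric polynomial of degree at most $k<n$. Then $\Delta_pI=2B_n[p]$ has rank at most $2k$, and

$$\Delta_r^2=\Delta_{2r-p}\Delta_p+\Delta_{r-p}^2 .$$

Hence $M_n-I$ is a matrix of rank at most $4k$ plus a matrix of norm at most $2\|r-p\|_\infty^2/a_0$.

Let $\mathcal E_k(h)$ be the uniform distance from $h$ to the trigonometric polynomials of degree at most $k$. Order the eigenvalues $\lambda_j$ of $M_n^*M_n$ by decreasing $|\lambda_j-1|$. Both $\|M_n\|_2$ and $\|M_n^{-1}\|_2$ are bounded in $n$, and $M_n^*M_n-I=(M_n-I)^*M_n+(M_n-I)$. Therefore, for $8k<n$,

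$$|\lambda_{8k+1}-1|\le c\big(\mathcal E_k(\sqrt f)+\|f-f_n\|_\infty\big)^2.\tag{17}$$

This proves the clustering.

Now assume the decay condition. We check that $\mathcal E_k(\sqrt f)=O(k^{-\ell})$ by a standard argument of Brandenburg [1]. Put $\|h\|_*=\|h\|_\infty+\sup_k(1+k)^\ell\mathcal E_k(h)$. Multiplying best approximations shows that

$$\|h_1h_2\|_*\le c\big(\|h_1\|_*\|h_2\|_\infty+\|h_1\|_\infty\|h_2\|_*\big).$$

If $\|h\|_*<\infty$, the limit of $\|h^j\|_*^{1/j}$ therefore exists. Taking $h_1=h_2=h^j$ shows that it is at most $\|h\|_\infty$. For a large constant $K$, the function $h=1-f/K$ has $\|h\|_\infty<1$, because $\operatorname{Re}f=a_0>0$. The binomial series for $(1-h)^{1/2}$ then converges absolutely in $\|\cdot\|_*$, so $\|\sqrt f\|_*<\infty$.

By (17), $|\lambda_j-1|\le cj^{-2\ell}$. For $q\ge n$ the error is zero. For $q<n$ we follow Winther [17] and use the polynomial $\prod_{j\le q}(1-\lambda/\lambda_j)$. It vanishes at the first $q$ eigenvalues. At any other eigenvalue its modulus is at most $\prod_{j\le q}2|\lambda_j-1|/\lambda_j$. Since the $\lambda_j$ are bounded below, the minimizing property of the method gives (16). ∎

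## §5 Applications.

**Problem 1.** The first test matrix of [3] has unit diagonal and off-diagonal entries $\pm(1+|k|)^{-1.1}$. Here $\|f-f_k\|_\infty=O(k^{-0.1})$. Theorem 5 gives the error bound $c^q/(q!)^{0.2}$ for all $n$, although $f$ is not differentiable.

**Problem 2.** Consider $u_t+\sum_\nu v_\nu u_{x_\nu}=F$ on the unit cube, with $d\ge2$ and nonzero constant speeds $v_\nu$. Use the trapezoidal rule in time and centered differences of order $2m$ in space, treating values outside the grid as data. After scaling, the matrix of one time step is (1) with $a_0=2\Delta x/\Delta t$ and $g_\nu=-v_\nu\omega_m$. Here $\omega_m$ is the odd trigonometric polynomial with

$$\omega_m'(\theta)=1-4^m\binom{2m}m^{-1}\sin^{2m}\frac\theta2 .$$

Its second derivative vanishes only at $0$ and $\pi$, where $\omega_m'\ne0$. So Theorem 4 applies to every order and all speeds when $\Delta t\ge2\Delta x$.

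For $d=2$, $m=1$ and $v_1=v_2=v>0$, we have $\alpha=\max(1,v\Delta t/\Delta x)$. With $\Delta x=1/n$, the condition $n\ge\alpha$ says only that $v\Delta t\le1$. In general, for $n\ge\alpha$ and a fixed reduction of the preconditioned residual, one time step takes $O(\alpha^{1/4}L^{4d})$ iterations of $O(N\log N)$ operations each.

Three limitations should be noted. The experiments in [3] use a one-sided difference at the outflow boundary, which destroys the identity $A_N=\frac12(C_N+S_N)$, and our theorems do not cover that closure. The lower bounds of §3 concern condition numbers, not iteration counts. Finally, the powers of $L$ have not been optimized and we report no numerical experiments, so the comparison in §1 is asymptotic.
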